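# GMRES Convergence of BDDC with Standard Coarse Spaces in Control- and State-Constrained Sparse Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove GMRES convergence estimates for the BDDC preconditioner that Antil, Kirk, and Rakhimov introduced for elliptic optimal control with control bounds, $L^1$ sparsity, and Moreau–Yosida regularized state constraints. The estimates hold for arbitrary active sets and need no smallness condition on the subdomains. We assume that state and adjoint share their primal constraints and averaging operator, and that the partially assembled state operator is coercive. In function space, the preconditioner is then an isomorphism and GMRES converges linearly, uniformly in the active sets. For linear elements on uniform partitions of a square or cube, with arithmetic averaging and primal edge (2D) or face (3D) means, GMRES halves the residual in a problem-adapted norm every $C(\delta_H)(1+\log(H/h))$ steps. The control cost $\alpha$ and the penalty parameter $\gamma$ enter only through $\delta_H$, which equals $H^2((1+\gamma^{-1})/\alpha)^{1/2}$ for distributed control. For corner constraints in two dimensions we obtain a bound that is polylogarithmic in $H/h$ and polynomial in $\alpha^{-1}$ and $\gamma^{-1}$. A two-subdomain example in function space shows that convergence is not uniform as $\alpha\to0$ on a fixed partition.

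## 1. Introduction

We analyze GMRES for the Balancing Domain Decomposition by Constraints (BDDC) preconditioner of Antil, Kirk, and Rakhimov [1]. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, and let $\alpha,\gamma>0$ and $\beta,\sigma\ge0$. The problem is to minimize
$$
\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_{L^2(\mathcal U)}^2+\beta\|u\|_{L^1(\mathcal U)}+\tfrac1{2\gamma}\|(y-y_b)_+\|_{L^2(\Omega)}^2+\tfrac1{2\gamma}\|(y_a-y)_+\|_{L^2(\Omega)}^2
$$
subject to $u_a\le u\le u_b$ and one of the state equations
$$
\begin{aligned}
&\text{(DC)}&&-\Delta y+\sigma y=u\ \text{ in }\mathcal U:=\Omega,&&y=0\ \text{ on }\partial\Omega,\\
&\text{(NC)}&&-\Delta y+\sigma y=0\ \text{ in }\Omega,&&\partial_ny=u\ \text{ on }\mathcal U:=\partial\Omega.
\end{aligned}
$$
We set $\gamma^{-1}=0$ when there are no state constraints.

### 1.1. Semi-smooth Newton methods and preconditioning

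Each step of a semi-smooth Newton method for this problem [8, 16] is an indefinite linear system that depends on two active sets. These sets are not known in advance and may be irregular, so a convergence estimate should cover all of them. Block preconditioners for such systems are studied in [15].

Mesh-independent GMRES estimates for indefinite problems can be derived by compact perturbation arguments [2, 13]. Their constants involve the global size of the lower-order terms. They therefore degenerate in the common continuation strategy where $\gamma\to0$ as the mesh is refined.

### 1.2. Domain decomposition preconditioners

Let $H$ be the subdomain size, $h$ the mesh size, and
$$L:=1+\log(H/h).$$
For the Laplacian, BDDC [5] has condition number $O(L^2)$ [11, 17], so conjugate gradients halve the error in $O(L)$ steps. Field-of-values estimates for indefinite and nonsymmetric problems were proved in [9, 18] for sufficiently small subdomains.

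Substructuring of the coupled optimality system goes back to Heinkenschloss and Nguyen [7]. Liu and Zhang [10] analyzed BDDC for unconstrained control, again for small subdomains. Tu, Zeng, and Zhang [19] treated the closely related reaction–diffusion equation with a complex coefficient. Their smallness condition involves $L$, and their estimate guarantees at best $O(L^4)$ steps. Both works use coercivity of the system, which the active sets can destroy.

For the constrained problem, [1] proves that the subproblems are well posed and that the preconditioner is injective and has a two-level additive form. That paper reports stable iteration counts and leaves a GMRES convergence theory as an open problem.

### 1.3. Contributions

We supply such a theory without changing the preconditioner. Throughout, state and adjoint are treated alike, as in the computations of [1], and $\sigma>0$ in case (NC); see Assumption 3.1.

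- In function space, we strengthen injectivity to invertibility. We prove a resolvent bound and linear GMRES convergence, both uniform in the active sets (Theorem 4.5 and Corollary 4.6).

- Our main result concerns linear elements on uniform partitions of the unit square or cube, with arithmetic averaging and primal edge or face means. Let
$$
\delta_H:=\Big(\frac{1+\gamma^{-1}}{\alpha}\Big)^{1/2}\cdot\begin{cases}H^2,&\text{(DC)},\\ H^{3/2},&\text{(NC)}.\end{cases}\tag{1.1}
$$
For all active sets and every value of $\delta_H$, GMRES halves the residual in the norm (3.3) every $C(\delta_H)L$ steps (Theorem 5.5). The order in $L$ is that of the conjugate gradient estimate for the Laplacian. The bound stays uniform along the continuation $\gamma=h^2$ at fixed $\alpha$ and $H/h$.

- For corner constraints on the same two-dimensional meshes, we prove a bound that is independent of the active sets and the number of subdomains. It is polynomial in $L$, $\alpha^{-1}$, and $\gamma^{-1}$ (Theorem 5.8).

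- With two subdomains in function space, GMRES can nearly stagnate for arbitrarily many steps as $\alpha\to0$ (Proposition 4.8). Some dependence on the parameters is thus unavoidable.

The constant $C(\delta_H)$ grows very quickly with $\delta_H$, and we do not claim that it is sharp.

Several ingredients are borrowed. The test pair $(y,-p)$ is used in [1] to identify kernels, and combining it with a second test pair is standard in the absence of constraints; see [19, Lemma 4.1]. We also use the spectral relation between BDDC and FETI-DP [11, 12] and duality arguments for partially assembled spaces [9, 18]. The main new steps are a coercivity estimate on the space of jumps that needs no global stability constant, and the interpolation inequality of Lemma 5.4, which confines a numerical range to a parabola.

### 1.4. Outline

Sections 2 and 3 describe the Newton system and its static condensation. Section 4 contains the abstract convergence theory, and Section 5 verifies its hypotheses for finite elements. Section 6 concludes. Appendix A constructs the residual polynomials.

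## 2. The linearized optimal control problem

### 2.1. Reduced Newton system

Let $V=H_0^1(\Omega)$ in case (DC) and $V=H^1(\Omega)$ in case (NC). At a Newton iterate, let $\mathcal A\subset\Omega$ be the active set of the state penalty and $\mathcal I\subset\mathcal U$ the inactive set of the control. We treat them as arbitrary measurable sets. The bounds and the weight $\beta$ affect the Newton operator only through these sets. Define
$$
a(v,w):=\int_\Omega(\nabla v\cdot\nabla w+\sigma vw),\quad l_0(v,w):=\int_\Omega(1+\gamma^{-1}\chi_{\mathcal A})vw,\quad c_0(v,w):=\frac1\alpha\int_{\mathcal I}vw .
$$
The last two rows of the Newton system [1, (2.10)] give $u=\alpha^{-1}\chi_{\mathcal I}\,p$, up to data. Eliminating the control and the multiplier is a local operation, so it changes none of the Schur complements in [1]. What remains is the form
$$l_0(y,y')+a(p,y')+a(y,p')-c_0(p,p').$$

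### 2.2. Scaling and notation

Given $s>0$, we substitute $(sy,p/s)$ for $(y,p)$. This is a similarity transformation of the preconditioned operator. Put
$$l:=s^2l_0,\qquad c:=s^{-2}c_0,\qquad m:=l+c.$$
Boldface denotes pairs, as in $\mathbf V=V\times V$. Scalar operators and forms act on pairs componentwise. For $x=(y,p)$ let
$$
\Sigma x:=(p,y),\qquad Jx:=(y,-p),\qquad n(x,x'):=l(y,y')+c(p,p').
$$
The Newton form is then
$$\mathcal K(x,x'):=a(x,\Sigma x')+n(x,Jx').$$
We write $|\cdot|_a$, $|\cdot|_m$, and $|\cdot|_n$ for the induced seminorms, and note that
$$a(x,\Sigma Jx)=0,\qquad |x|_n\le|x|_m=|\Sigma x|_m=|Jx|_m.\tag{2.1}$$
For $\delta>0$ put
$$\bar\delta:=2+\delta,\qquad G_\delta:=\Sigma+\tfrac\delta2J .$$
The matrix $G_\delta$ is $(1+\delta^2/4)^{1/2}$ times an orthogonal matrix. It therefore multiplies every componentwise Hilbert seminorm by at most $\bar\delta/2$.

The general results of Sections 3 and 4 use only that $a,l,c$ are sums of bounded, symmetric, positive semidefinite subdomain forms. They apply equally to finite element discretizations.

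## 3. Domain decomposition

### 3.1. Partially assembled spaces

Let $\Omega_1,\dots,\Omega_N$ be nonoverlapping Lipschitz subdomains with interface $\Gamma$ and local spaces $V_i$. Let $V_0\subset V$ consist of the functions that vanish on $\Gamma$. Let $\widehat V\subset\prod_iV_i$ consist of the broken functions whose primal values agree across subdomains. Then $V_0\subset V\subset\widehat V$, and the forms extend to $\widehat V$ by summation over the subdomains.

The trace spaces of $V$ and $\widehat V$ are $V_\Gamma\subset\widehat V_\Gamma$. We put $X_\Gamma:=\mathbf V_\Gamma$ and $\widehat X_\Gamma:=\widehat{\mathbf V}_\Gamma$. The averaging operator $W$ is a bounded projection of $\widehat V_\Gamma$ onto $V_\Gamma$. We abbreviate $W\operatorname{tr}v$ to $Wv$.

**Assumption 3.1.** The same $\widehat V$ and $W$ are used for the state and the adjoint, and $a$ is coercive on $\widehat V$.

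By compactness, coercivity holds if $\sigma>0$ or if $\widehat V$ contains no nonzero piecewise constant function. It excludes (NC) with $\sigma=0$. Assumption 3.1 is in force from now on, and orthogonality refers to $a$.

### 3.2. Static condensation

The following lemma controls the elimination of an arbitrary subspace. Its bounds do not depend on the size of $l$ and $c$ on that subspace.

**Lemma 3.2 (Condensation).** *Let $Y\subset\widehat V$ be a closed subspace.*

*(a) The form $\mathcal K$ defines an isomorphism $\mathbf Y\to\mathbf Y^\star$. Hence each $x\in\widehat{\mathbf V}$ determines a unique $\mathcal H_Yx\in x+\mathbf Y$ with $\mathcal K(\mathcal H_Yx,\cdot)=0$ on $\mathbf Y$.*

*(b) If $x,x'\perp\mathbf Y$, then $|\mathcal H_Yx|_n\le|x|_m$ and*
$$|\mathcal K(\mathcal H_Yx,x')-a(x,\Sigma x')|\le|x|_m|x'|_m .$$

*(c) If $x\perp\mathbf Y$ and $|x|_m^2\le\delta|x|_a^2$, then $\mathcal K(\mathcal H_Yx,G_\delta x)\ge\frac12|x|_a^2$.*

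*Proof.* Choose $\omega>0$ with $m\le\omega a$ on $\widehat V$. By (2.1),
$$\mathcal K(x,G_\omega x)\ge|x|_a^2-\sqrt\omega\,|x|_n|x|_a+\tfrac\omega2|x|_n^2\ge\tfrac12|x|_a^2 .$$
Since $G_\omega$ is an automorphism of $\mathbf Y$, the Lax–Milgram theorem gives (a).

Let $x\perp\mathbf Y$ and $e:=\mathcal H_Yx-x\in\mathbf Y$. Then
$$0=\mathcal K(\mathcal H_Yx,Je)=a(x+e,\Sigma Je)+n(\mathcal H_Yx,e)=n(\mathcal H_Yx,e).$$
Thus $|\mathcal H_Yx|_n^2=n(\mathcal H_Yx,x)$, and so $|\mathcal H_Yx|_n\le|x|_n$. For $x'\perp\mathbf Y$ we have
$$\mathcal K(\mathcal H_Yx,x')=a(x,\Sigma x')+n(\mathcal H_Yx,Jx'),$$
which proves (b). Taking $x'=G_\delta x$ gives
$$\mathcal K(\mathcal H_Yx,G_\delta x)\ge|x|_a^2-\sqrt\delta\,|\mathcal H_Yx|_n|x|_a+\tfrac\delta2|\mathcal H_Yx|_n^2\ge\tfrac12|x|_a^2 .\qquad\square$$

### 3.3. Schur complements and the residual norm

Let $\mathcal E:\widehat V_\Gamma\to\widehat V$ be the extension whose range is orthogonal to $V_0$. Put $\mathcal H_0:=\mathcal H_{V_0}$ and $\mathcal H:=\mathcal H_0\mathcal E$. The partially assembled Schur complement is given by
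$$\langle\widehat{\mathcal S}\xi,\eta\rangle:=\mathcal K(\mathcal H\xi,\mathcal E\eta),\qquad\xi,\eta\in\widehat X_\Gamma .\tag{3.1}$$
Restricting this form to $X_\Gamma$ gives the Schur complement $\mathcal S$. Both are isomorphisms by Lemma 3.2(c).

The preconditioner of [1] is $\mathcal P:=W\widehat{\mathcal S}^{-1}W^\star$. Equivalently, $\mathcal Pg=W\widehat x$, where $\widehat x\in\widehat{\mathbf V}$ solves
$$\mathcal K(\widehat x,v)=\langle g,Wv\rangle\qquad\text{for all }v\in\widehat{\mathbf V}.\tag{3.2}$$

Besides the energy norm $\|\xi\|_a:=|\mathcal E\xi|_a$, we use on $X_\Gamma$ the Hilbert norm
$$
\|\xi\|_*^2:=|\mathcal H\xi|_n^2+\sup_{0\ne\eta\in X_\Gamma}\frac{\langle\mathcal S\xi,\eta\rangle^2}{|\mathcal E\eta|_a^2+|\mathcal E\eta|_m^2}.\tag{3.3}
$$
The first term is the generalized Hessian of the cost functional, evaluated at the extension of $\xi$. The second measures the interface flux.

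**Lemma 3.3 (Norm equivalence).** *If $m\le\omega a$ on $V$ with $\omega>0$, then*
$$(2+\omega)^{-3/2}\|\xi\|_a\le\|\xi\|_*\le(1+2\omega)^{1/2}\|\xi\|_a .$$

*Proof.* The upper bound follows from Lemma 3.2(b). By Lemma 3.2(c),
$$\tfrac12\|\xi\|_a^2\le\langle\mathcal S\xi,G_\omega\xi\rangle\le\tfrac12(2+\omega)(1+\omega)^{1/2}\|\xi\|_*\|\xi\|_a.\qquad\square$$

## 4. Abstract BDDC convergence theory

We first study an operator on the space of jumps, where $l$ and $c$ are much weaker than on $V$. We then transfer the estimates to $\mathcal{PS}$.

### 4.1. The jump space

Let $Z$ be the orthogonal complement of $V$ in $\widehat V$, and define
$$\Lambda v:=\mathcal E(\operatorname{tr}v-Wv),\qquad v\in\widehat V .$$
Then $\Lambda$ vanishes on $V$, and $W\Lambda=0$. For $z\in Z$,
$$z-\Lambda z=\mathcal EWz\in V,\qquad|\Lambda z|_a^2=|z|_a^2+|\mathcal EWz|_a^2.\tag{4.1}$$
On $Z$ we introduce the norms
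$$|z|_+:=|\Lambda z|_a,\qquad|z|_-:=\sup_{0\ne z'\in Z}\frac{a(z,z')}{|z'|_+}.$$
They satisfy $|z|_-\le|z|_a\le|z|_+$.

**Definition 4.1 (Stability constants).** Let $\kappa\ge1$ satisfy $|z|_+^2\le\kappa|z|_a^2$ on $Z$. For $\delta>0$ we consider the following conditions, each required for all $z\in Z$:
$$|z|_m^2\le\delta|z|_a^2,\qquad|\Lambda z|_m^2\le\delta|z|_+^2,\tag{H1}$$
$$|z|_m^2\le\delta|z|_a|z|_-,\qquad|\Lambda z|_m^2\le\delta|z|_a^2.\tag{H2}$$

The number $\kappa$ is the usual BDDC constant of the state equation and does not depend on the control problem. Condition (H2) implies (H1). Both extend to pairs by the Cauchy–Schwarz inequality.

### 4.2. The dual operator

Assume (H1). On $\mathbf Z$ define
$$\mathcal F(z,z'):=\mathcal K(\mathcal H_Vz,z'),\qquad\mathcal D(z,z'):=\mathcal K(\mathcal H_0\Lambda z,\Lambda z').$$
Lemma 3.2, with $Y=V$ and with $Y=V_0$, gives
$$
\begin{aligned}
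\mathcal F(z,G_\delta z)&\ge\tfrac12|z|_a^2,&\quad|\mathcal F(z,z')|&\le(1+\delta)|z|_a|z'|_a,\\
\mathcal D(z,G_\delta z)&\ge\tfrac12|z|_+^2,&\quad|\mathcal D(z,z')|&\le(1+\delta)|z|_+|z'|_+ .
\end{aligned}\tag{4.2}
$$
We may therefore define $T:\mathbf Z\to\mathbf Z$ by $\mathcal F(Tz,\cdot)=\mathcal D(z,\cdot)$. This is a form of the preconditioned FETI-DP operator.

**Proposition 4.2 (Resolvent bound).** *Under (H1), for all $t\ge0$,*
$$\|(T+t)^{-1}\|_+\le\frac{2\bar\delta^2}{1+t},\qquad\|T(T+t)^{-1}\|_+\le\bar\delta^2,\qquad\|T\|_+\le\bar\delta^2\kappa .$$

*Proof.* Put $M:=(1+\delta)\bar\delta\le\bar\delta^2-2$. The equation $(T+t)z=f$ reads
$$(\mathcal D+t\mathcal F)(z,\cdot)=\mathcal F(f,\cdot).$$
By (4.2) it is uniquely solvable, and testing with $G_\delta z$ gives $|z|_+\le M|f|_+$.

The element $Tz$ solves the same equation with right-hand side $\mathcal D(f,\cdot)$. Hence $|Tz|_+\le M|f|_+$. Since $tz=f-Tz$, we obtain $(1+t)|z|_+\le(1+2M)|f|_+$.

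Finally, for any $z$, testing the definition of $T$ with $G_\delta Tz$ gives $|Tz|_a^2\le M|z|_+|Tz|_+$. Thus $|Tz|_+\le M\kappa|z|_+$. $\square$

**Proposition 4.3 (Numerical range).** *Under (H2), each point $\lambda$ of the numerical range of $T$ on the complexification of $(\mathbf Z,|\cdot|_+)$ satisfies*
$$|\lambda-\tau^2|\le\delta\bar\delta^2\tau\qquad\text{for some }\tau\in[1,\sqrt\kappa].$$

*Proof.* Define operators $T_0,E_1,E_2$ on $\mathbf Z$ by $a(T_0z,z')=a(\Lambda z,\Lambda z')$ and
$$\mathcal F(z,\Sigma z')=a((I+E_1)z,z'),\qquad\mathcal D(z,\Sigma z')=a((T_0+E_2)z,z').$$
Then $I\le T_0\le\kappa I$ and $T=(I+E_1)^{-1}(T_0+E_2)$. By Lemma 3.2(b), (H2), and (4.2),
$$|a(E_1z,z')|\le|z|_m|z'|_m,\qquad\|E_2\|_a\le\delta,\qquad\|(I+E_1)^{-1}\|_a\le\bar\delta .$$
In particular, $|E_1z|_a$ and $|E_1^*z|_a$ are at most $\sqrt\delta\,|z|_m$. These bounds and (H2) persist under complexification.

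Let $|x|_+=1$, $z:=T_0x$, and $\tau:=|z|_a\in[1,\sqrt\kappa]$. Then $|z|_-=1$, so $|z|_m^2\le\delta\tau$. The corresponding point of the numerical range is
$$\lambda=a(Tx,z)=a\big((I+E_1)^{-1}(z+E_2x),z\big).$$
Using $(I+E_1)^{-1}=I-E_1+E_1(I+E_1)^{-1}E_1$ on the term containing $z$, we find
$$|\lambda-\tau^2|\le(1+\delta\bar\delta)|z|_m^2+\delta\bar\delta\tau\le\delta\bar\delta^2\tau.\qquad\square$$

### 4.3. Factorization of the preconditioned operator

**Proposition 4.4.** *Under (H1), there are operators $\Phi:(\mathbf Z,|\cdot|_+)\to(X_\Gamma,\|\cdot\|_*)$ and $\Psi:(X_\Gamma,\|\cdot\|_*)\to(\mathbf Z,|\cdot|_+)$ such that*
$$\mathcal{PS}=I+\Phi T\Psi,\qquad T\Psi\Phi=T-I,\qquad\|\Phi\|\,\|\Psi\|\le5\bar\delta^2 .$$

*Proof.* Put $\Phi z:=W\mathcal H_Vz$, and define $\Psi$ by
$$\mathcal D(\Psi\xi,z')=-\mathcal K(\mathcal H\xi,\Lambda z')\qquad\text{for all }z'\in\mathbf Z.$$
By (4.1), $\mathcal K(\mathcal H_Vz,\Lambda z')=\mathcal F(z,z')$.

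*Step 1: The identities.* Let $\widehat x$ solve (3.2) with $g=\mathcal S\xi$. Then $\mathcal K(\widehat x-\mathcal H\xi,\cdot)$ vanishes on $\mathbf V$. Hence $\widehat x=\mathcal H\xi+\mathcal H_Vz$, where $z$ is the orthogonal projection of $\widehat x$ onto $\mathbf Z$. Testing (3.2) with $\Lambda z'$ gives $\mathcal F(z,z')=-\mathcal K(\mathcal H\xi,\Lambda z')$. Thus $z=T\Psi\xi$, and applying $W$ yields the first identity.

For any $z\in\mathbf Z$, the pair $\mathcal H_Vz-\mathcal H_0\Lambda z$ belongs to $\mathbf V$ and is $\mathcal K$-orthogonal to $\mathbf V_0$. Applying $W$ shows that its trace is $\Phi z$. Therefore
$$\mathcal H\Phi z=\mathcal H_Vz-\mathcal H_0\Lambda z.\tag{4.3}$$
It follows that $\mathcal F(T\Psi\Phi z,z')=\mathcal D(z,z')-\mathcal F(z,z')$, which is the second identity.

*Step 2: The bound for $\Phi$.* By (4.3) and Lemma 3.2(b), we have $|\mathcal H\Phi z|_n\le2\sqrt\delta\,|z|_+$ and
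$$|\langle\mathcal S\Phi z,\eta\rangle|=|\mathcal K(\mathcal H_0\Lambda z,\mathcal E\eta)|\le(1+\delta)^{1/2}|z|_+\big(|\mathcal E\eta|_a^2+|\mathcal E\eta|_m^2\big)^{1/2}.$$
Hence $\|\Phi\|^2\le1+5\delta$.

*Step 3: The bound for $\Psi$.* By (4.1) and $z'\perp\mathbf V$,
$$\mathcal K(\mathcal H\xi,\Lambda z')=n(\mathcal H\xi,Jz')-\langle\mathcal S\xi,Wz'\rangle .$$
Moreover, $|\mathcal EWz'|_a\le|z'|_+$ and $|\mathcal EWz'|_m\le2\sqrt\delta\,|z'|_+$. The right-hand side is thus at most $(1+5\delta)^{1/2}\|\xi\|_*|z'|_+$ in modulus. Taking $z'=G_\delta\Psi\xi$ and using (4.2) gives $\|\Psi\|\le\bar\delta(1+5\delta)^{1/2}$. $\square$

### 4.4. Convergence of GMRES

Let $r_k$ be the preconditioned GMRES residuals. Let $\nu$ be the least degree of a real polynomial $\pi$ with
$$\pi(0)=1,\qquad\|\pi(\mathcal{PS})\|_*\le\tfrac12 .$$
GMRES in the norm $\|\cdot\|_*$, either full or restarted every $\nu$ steps, then satisfies $\|r_{j\nu}\|_*\le2^{-j}\|r_0\|_*$.

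**Theorem 4.5 (Abstract convergence).** *Let Assumption 3.1 and (H1) hold. There is an absolute constant $C$ such that the following statements hold.*

*(a) $\mathcal P$ is an isomorphism, $\|\mathcal{PS}\|_*\le6\bar\delta^4\kappa$, and $\|(\mathcal{PS}+t)^{-1}\|_*\le6\bar\delta^4/(1+t)$ for all $t\ge0$.*

*(b) $\nu\le(\bar\delta\kappa)^{C\bar\delta^2}$.*

*(c) If (H2) holds, then $\nu\le\bar\delta^{\,C\bar\delta^2}\sqrt\kappa$.*

*Proof.* (a) The identities of Proposition 4.4 give
$$(\mathcal{PS}+t)^{-1}=(1+t)^{-1}\big(I-\Phi T(T+t)^{-1}\Psi\big).$$
The bounds now follow from Proposition 4.2. Since $\mathcal S$ is an isomorphism, so is $\mathcal P$.

(b) For every polynomial $f$, the same identities give
$$(I-\mathcal{PS})f(\mathcal{PS})=-\Phi\,Tf(T)\,\Psi.\tag{4.4}$$
Apply Lemma A.1 to $T$, with $M_0=2\bar\delta^2$ and $M_1=\bar\delta^2\kappa$. It provides a polynomial $p$ of degree at most $(10\bar\delta^4\kappa)^{48\bar\delta^2}$ with $p(0)=1$ and $\|p(T)\|_+\le\frac12$. For $\pi(\lambda):=(1-\lambda)p(\lambda)^j$, (4.4) gives $\|\pi(\mathcal{PS})\|_*\le5\bar\delta^4\kappa2^{-j}$. Choose $j=\lceil\log_2(10\bar\delta^4\kappa)\rceil$.

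(c) By Propositions 4.2 and 4.3, Lemma A.2 applies with $M=2\bar\delta^2$ and $b=\bar\delta^3$. It provides a polynomial $q$ of degree at most $C\sqrt\kappa\log\bar\delta$ with $q(0)\ge\frac12$. The operator $B:=Tq(T)$ satisfies the hypotheses of Lemma A.1 with $M_0=8\bar\delta^2$ and $M_1=24\bar\delta^8$.

Let $p$ be the polynomial that Lemma A.1 gives for $B$. Its degree is at most $\bar\delta^{\,C\bar\delta^2}$, independently of $\kappa$. Put
$$\pi(\lambda):=(1-\lambda)\frac{q(\lambda)}{q(0)}\,p\big(\lambda q(\lambda)\big)^j .$$
Then $\pi(0)=1$, and (4.4) gives
$$\|\pi(\mathcal{PS})\|_*\le10\bar\delta^2\|B\|_+2^{-j}\le240\,\bar\delta^{10}2^{-j}.$$
Choose $j=\lceil\log_2(480\,\bar\delta^{10})\rceil$. $\square$

**Corollary 4.6 (Function space).** *Under Assumption 3.1, the function-space preconditioner is an isomorphism. For fixed $s$, the number $\nu$ is bounded independently of the active sets.*

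*Proof.* The operator $\Lambda$ is bounded. By coercivity and the trace theorem, $m\le\delta a$ on $\widehat V$ with $\delta$ independent of $\mathcal A$ and $\mathcal I$. Hence (H1) holds. $\square$

### 4.5. An estimate with polynomial constants

For corner constraints we use the following theorem of Blechta [2, Theorem 1.1 and Proposition 3.1]. Let $A$ and $B$ be invertible operators on a separable Hilbert space, with $A-B$ compact and $M_B:=\inf_\lambda\|I-\lambda B\|<1$. Then GMRES for $A$ satisfies
$$\frac{\|r_k\|}{\|r_0\|}\le\prod_{j=1}^k\Big(M_B+(1+M_B)\|A^{-1}\|\operatorname{sv}_j(A-B)\Big),\tag{4.5}$$
where $\operatorname{sv}_j$ is the $j$th singular value. The result is stated for complex spaces and carries over by complexification.

**Proposition 4.7.** *Suppose that $m$ is compact relative to $a$ on $\widehat V$ and that its $j$th largest eigenvalue is at most $\omega/j$. Then GMRES in the energy norm satisfies, with an absolute constant $C$,*
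$$\|r_k\|_a\le\exp\Big(-\frac{k}{4\kappa}+C\kappa(2+\omega)^8(1+\log k)\Big)\|r_0\|_a .$$

*Proof.* Condition (H1) holds with $\delta=\omega$. Theorem 4.5(a) and Lemma 3.3 give $\|(\mathcal{PS})^{-1}\|_a\le C(2+\omega)^6$.

Use the energy inner product on $X_\Gamma$ and $\widehat X_\Gamma$, and let $W^*$ be the Hilbert adjoint of $W$. Since $W$ is the identity on $X_\Gamma$ and $\|W\|\le1+\sqrt\kappa$, the operator $B:=WW^*$ has spectrum in $[1,4\kappa]$. Thus $M_B\le1-1/(4\kappa)$.

Let $I+E$ and $I+\widehat E$ represent the forms $\langle\mathcal S\xi,\Sigma\eta\rangle$ and $\langle\widehat{\mathcal S}\xi,\Sigma\eta\rangle$. Then
$$\mathcal{PS}-B=W(I+\widehat E)^{-1}(W^*E-\widehat EW^*).$$
Lemma 3.2(c) gives $\|(I+\widehat E)^{-1}\|\le2+\omega$. By Lemma 3.2(b), the forms of $E$ and $\widehat E$ are bounded by $|\mathcal E\xi|_m|\mathcal E\eta|_m$. Both operators are therefore compact. By Ky Fan's principle, the sum of the first $k$ singular values of either one is at most $2\omega(1+\log k)$. Hence
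$$\sum_{j\le k}\operatorname{sv}_j(\mathcal{PS}-B)\le16\kappa(2+\omega)^2(1+\log k).$$
Insert these bounds into (4.5) and use $1+t\le e^t$. $\square$

### 4.6. Necessity of the parameter dependence

The dependence on $\delta$ cannot be removed from Theorem 4.5, even without state constraints.

**Proposition 4.8.** *Consider (DC) in function space on $(0,1)^2$, with $\sigma=0$ and $\gamma^{-1}=0$. Split the square along $x_1=\frac12$ into $\Omega_1$ and $\Omega_2$. Let the edge mean be primal, let $W$ be the arithmetic mean, and let $\mathcal I=\Omega_2$ and $s=\alpha^{-1/4}$. Then $\kappa=1$ is admissible. Nevertheless, for each fixed $k$ and in either norm $\|\cdot\|_a$ or $\|\cdot\|_*$,*
$$\sup_{r_0\ne0}\frac{\|r_k\|}{\|r_0\|}\to1\qquad\text{as }\alpha\to0 .$$

*Proof.* By symmetry, the two traces of any $z\in Z$ are opposite. So $\Lambda z=z$, and $\kappa=1$ is admissible.

Put $\rho:=\alpha^{-1/2}$ and $\tau_j:=2\pi j$. The modes $\sin(\tau_jx_2)$ have mean zero, decouple in all forms, and are orthogonal in both norms. On $\Omega_1$ the extended state is harmonic. On $\Omega_2$ the function $y+ip$ is annihilated by $-\Delta+i\rho$. The local Schur complements on mode $j$ are therefore
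$$
S_1=\begin{bmatrix}\rho b_j&d_j\\ d_j&0\end{bmatrix},\qquad
S_2=\begin{bmatrix}\operatorname{Im}g_j&\operatorname{Re}g_j\\ \operatorname{Re}g_j&-\operatorname{Im}g_j\end{bmatrix},
$$
where, with $\zeta_j^2=\tau_j^2+i\rho$,
$$
d_j=\tau_j\coth\frac{\tau_j}2,\qquad b_j=\int_0^{1/2}\frac{\sinh^2(\tau_jx)}{\sinh^2(\tau_j/2)}\,dx,\qquad g_j=\zeta_j\coth\frac{\zeta_j}2 .
$$
On this mode $\mathcal{PS}=\frac14(2I+R+R^{-1})$, where $R:=S_1^{-1}S_2$. As $\rho\to\infty$,
$$
\operatorname{trace}R=\frac{2d_j\operatorname{Re}g_j+\rho b_j\operatorname{Im}g_j}{d_j^2}\sim\frac{b_j\rho^{3/2}}{\sqrt2\,d_j^2},\qquad\det R=\frac{|g_j|^2}{d_j^2}\sim\frac\rho{d_j^2}.
$$
For large $\rho$, the operator $\mathcal{PS}$ thus has real eigenvalues $\lambda_j^+\sim t_j\rho^{3/2}$ and $\lambda_j^-=O(\rho^{1/2})$. The numbers $t_j=b_j/(4\sqrt2\,d_j^2)$ are positive and strictly decreasing.

Choose unit eigenvectors $v_1,\dots,v_k$ for $\lambda_1^+,\dots,\lambda_k^+$, and $v_0$ for $\lambda_{k+1}^-$. Let $r_0=v_0+\varepsilon\sum_{j=1}^kv_j$. The GMRES polynomial $\pi$ satisfies $|\pi(\lambda_j^+)|\le\|r_0\|/\varepsilon$ for $j\le k$.

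Consequently $t\mapsto\pi(\rho^{3/2}t)$ is bounded at $k+1$ points converging to $0,t_1,\dots,t_k$. Its coefficients stay bounded, so $\pi(\lambda_{k+1}^-)\to\pi(0)=1$. Hence $\liminf\|r_k\|/\|r_0\|\ge(1+k\varepsilon^2)^{-1/2}$ for every $\varepsilon>0$. $\square$

## 5. Finite element estimates

### 5.1. Discretization and primal constraints

Let $\Omega=(0,1)^d$, $d\in\{2,3\}$, be divided into cubes $\Omega_i$ of side $H$, where $1/H\ge2$ and $H/h\ge2$ are integers. The mesh is conforming and is obtained by splitting a Cartesian grid of width $h$ into simplices without adding vertices.

As in [1], state and adjoint are piecewise linear, the mass terms in $a$ and $l_0$ are lumped, and controls are piecewise constant. Thus $\mathcal A$ is any set of nodes, $\mathcal I$ is any union of control cells, and $c_0$ acts on cell averages. We take $\sigma>0$ in case (NC). The operator $W$ takes the arithmetic mean of the subdomain values at each node. On the meshes of [1], this coincides with the stiffness scaling used there.

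A *face* is a $(d-1)$-dimensional face of a subdomain, hence an edge when $d=2$. The *wire basket* is the union of the $(d-2)$-dimensional faces. We consider two types of primal constraints.

- **(F)** The means over all interface faces are primal. Any further constraints depend only on values on the wire basket.
- **(C)** We have $d=2$, and the values at all interior corners are primal. Further constraints are arbitrary.

Assumption 3.1 holds for both types. Both coarse spaces of [1] are of type (C). In case (DC), the corner-and-edge space of [1] is also of type (F), because the nodal average of a jump that vanishes at both ends of an edge is a multiple of its mean. In case (NC) the same holds if the endpoints on $\partial\Omega$ are made primal too.

We write $\lesssim$ for inequalities whose constants depend only on $\sigma$. In the proofs we dilate $\Omega$ by $1/H$ and divide all forms by $H^{d-2}$, which changes neither $\kappa$ nor $\delta$. The subdomains become unit cubes, the mesh width becomes $\hbar:=h/H=e^{1-L}$, and $\sigma$ becomes $\sigma H^2$.

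Unlabelled norms are $L^2$ norms, and gradients are taken subdomainwise. Let $r$ be the distance to the wire basket, and put $\varrho:=r+\hbar$. Define
$$
\|v\|_{\flat,i}^2:=\|v\|_{L^2(\Omega_i)}^2+\|v\|_{L^2(\partial\Omega_i)}^2,\qquad
\|v\|_{\sharp,i}^2:=\|v\|_{L^2(\Omega_i)}^2+\|\varrho^{-1/3}\nabla v\|_{L^2(\Omega_i)}^2 .
$$
Dropping the index $i$ means summing the squares over all subdomains. For all active sets,
$$l_0(v,v)\lesssim\omega_l\|v\|_\flat^2,\qquad c_0(v,v)\lesssim\omega_c\|v\|_\flat^2 .$$
Here $\omega_l:=H^2(1+\gamma^{-1})$, while $\omega_c:=H^2/\alpha$ in case (DC) and $\omega_c:=H/\alpha$ in case (NC). Since $\delta_H=(\omega_l\omega_c)^{1/2}$, the choice $s^4=\omega_c/\omega_l$ gives
$$|v|_m^2\lesssim\delta_H\|v\|_\flat^2.\tag{5.1}$$

### 5.2. Local subdomain estimates

**Lemma 5.1 (Weighted inequalities).** *For $u\in H^1(\Omega_i)$ and $1\le t\le L$,*
$$
\|u/\varrho\|\lesssim L\|u\|_{H^1},\qquad\|\varrho^{-2/3}u\|\lesssim\|u\|_{H^1},\qquad\|u/(r+e^{-t})\|\lesssim t^{1/2}\|u\|_{\sharp,i}.
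$$

*Proof.* Let $d=2$, with a corner at the origin. Put $Q_j:=(0,2^{-j})^2$ and $A_j:=Q_j\setminus Q_{j+1}$, and let $u_j$ be the mean of $u$ over $A_j$. Scaled Poincaré inequalities give
$$|u_{j+1}-u_j|\lesssim\|\nabla u\|_{L^2(A_j\cup A_{j+1})},\qquad2^k\|u-u_k\|_{L^2(Q_k)}\lesssim\|\nabla u\|.$$
Hence
$$2^k\|u\|_{L^2(Q_k)}\lesssim\|u\|_{H^1}+\sum_{j\le k}\|\nabla u\|_{L^2(A_j)}.$$
The sum is at most $(k+1)^{1/2}\|\nabla u\|$. If $2^{-k}\gtrsim\hbar$, then $\varrho\lesssim2^{-j}$ on $A_j$ for $j\le k$, so the sum is also $\lesssim\|\varrho^{-1/3}\nabla u\|$.

For $d=3$, apply these bounds on the slices normal to each edge of the cube, square, and integrate. In both dimensions we obtain, for $\hbar/e\le\tau\le1$,
$$\tau^{-2}\int_{\{r<\tau\}}u^2\lesssim\min\big\{(1+|\log\tau|)\|u\|_{H^1}^2,\ \|u\|_{\sharp,i}^2\big\}.$$
Summation over dyadic $\tau$, down to $\hbar$ for the first two claims and down to $e^{-t}$ for the third, completes the proof. $\square$

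**Lemma 5.2 (Discrete regularity).** *Let $X_h$ be the finite element functions on $\Omega_i$ that vanish on a given, possibly empty, union of faces. If $\varphi\in X_h$ satisfies $|(\nabla\varphi,\nabla v)|\le g\|v\|_{\flat,i}$ for all $v\in X_h$, then $\|\varphi\|_{\sharp,i}\lesssim g+\|\varphi\|$.*

*Proof.* By the trace and Hahn–Banach theorems, the functional $(\varphi,\cdot)_{H^1}$ on $X_h$ extends to some $f\in H^{2/3}(\Omega_i)^\star$ of norm $\lesssim g+\|\varphi\|$.

Let $A=I-\Delta$, with Dirichlet conditions on the given faces and Neumann conditions on the others. Separation of variables shows that $D(A)\subset H^2$. By interpolation, $D(A^\theta)\subset H^{2\theta}$ for $0\le\theta\le1$. Thus $\psi:=A^{-1}f$ satisfies
$$\|\psi\|_{H^{4/3}}\lesssim\|A^{2/3}\psi\|\lesssim g+\|\varphi\|.$$
The function $\varphi$ is the Ritz projection of $\psi$. Interpolating its error bounds on $D(A^{1/2})$ and $D(A)$ gives $\|\psi-\varphi\|_{H^1}\lesssim\hbar^{1/3}\|A^{2/3}\psi\|$.

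Finally, the fractional Hardy inequality [6, Section 1.4.4] states that $\|\operatorname{dist}(\cdot,\partial\Omega_i)^{-1/3}v\|\lesssim\|v\|_{H^{1/3}}$. Therefore
$$\|\varrho^{-1/3}\nabla\varphi\|\le\|r^{-1/3}\nabla\psi\|+\hbar^{-1/3}\|\nabla(\varphi-\psi)\|\lesssim g+\|\varphi\|.\qquad\square$$

We next extend the jumps explicitly, using the customary cutoff functions [17, Chapter 4]. Let $I_h$ denote nodal interpolation. For a finite element function $u$ and nodal values $\theta$, on each element,
$$|\nabla I_h(\theta u)|\lesssim(\max|\theta|)\,|\nabla u|+\hbar^{-1}(\max\theta-\min\theta)\max|u|.\tag{5.2}$$
All our weights vary by a bounded factor on each grid cell. Weighted norms of finite element functions and their gradients are thus equivalent to weighted sums of nodal values and nodal differences.

Write $j\sim i$ if $\overline\Omega_i\cap\overline\Omega_j\ne\emptyset$. For such $j\ne i$, let $x\mapsto x^j$ be the composition of reflections that maps $\Omega_i$ onto $\Omega_j$ and fixes the intersection pointwise. It preserves the nodes and the function $r$. Given $v\in\widehat V$, let $u_{ij}$ be the finite element function on $\Omega_i$ with nodal values $v_i(x)-v_j(x^j)$. Define nodal weights $\theta_{ij}$ on $\overline\Omega_i$ as follows.

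- At a wire basket node $x$, let $\theta_{ij}(x)=1/N_x$ if $x\in\overline\Omega_j$, and zero otherwise. Here $N_x$ counts the closed subdomains containing $x$.
- At the other nodes, let $\theta_{ij}=0$ unless the two subdomains share a face $F$. In that case let $\theta_{ij}=\frac12d_F'/(d_F+d_F')$, where $d_F$ and $d_F'$ are the distances to $F$ and to $\partial\Omega_i\setminus F$.

These weights lie in $[0,1]$. Since $d_F+d_F'\ge r$, they vary by $O(\hbar/\varrho)$ on each element. The function
$$w_i:=\sum_jI_h(\theta_{ij}u_{ij})\in V_i$$
has the same interface values as $(\Lambda v)_i$. Since $\Lambda v$ has minimal energy, (5.2) gives
$$|\Lambda v|_a^2\lesssim\sum_{i,j}\big(\|\nabla u_{ij}\|^2+\|u_{ij}/\varrho\|^2\big).\tag{5.3}$$
By (5.2) and the second inequality of Lemma 5.1,
$$\|w_i\|_{\flat,i}+\|\varrho^{1/3}\nabla w_i\|\lesssim\sum_j\|u_{ij}\|_{H^1}.\tag{5.4}$$

We also need a coarse interpolant. Let $\bar v_i$ be the mean of $v_i$ over $\Omega_i$. At each vertex of the partition take the average of the adjacent $\bar v_j$, or zero at vertices on $\partial\Omega$ in case (DC). Interpolate these values multilinearly and apply $I_h$, obtaining $v^c\in V$. Under (F), the Poincaré and Friedrichs inequalities, applied along chains of at most $d$ faces, give
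$$\max_{j\sim i}|\bar v_i-\bar v_j|+\|v^c-\bar v_i\|_{W^{1,\infty}(\Omega_i)}\lesssim\sum_{j\sim i}\|\nabla v_j\|.\tag{5.5}$$

### 5.3. Face-average constraints

**Lemma 5.3 (The jump operator).** *Under (F), every $v\in\widehat V$ satisfies*
$$|\Lambda v|_a\lesssim L|v|_a,\qquad\|\Lambda v\|_\flat\lesssim|v|_a .$$

*Proof.* By (5.5), $\sum_{i,j}\|u_{ij}\|_{H^1}^2\lesssim|v|_a^2$. The first bound, which is classical, follows from (5.3) and Lemma 5.1.

For the second, let $V_0^i\subset V_i$ consist of the functions that vanish on the interface, and put $e_i:=w_i-(\Lambda v)_i\in V_0^i$. Let $\varphi\in V_0^i$ solve $a(\varphi,\cdot)=(e_i,\cdot)_{\flat,i}$ on $V_0^i$. Friedrichs' inequality gives $\|\varphi\|_{H^1}\lesssim\|e_i\|_{\flat,i}$. Lemma 5.2 then gives $\|\varphi\|_{\sharp,i}\lesssim\|e_i\|_{\flat,i}$. Since $(\Lambda v)_i\perp V_0^i$,
$$\|e_i\|_{\flat,i}^2=a(\varphi,w_i)\lesssim\|\varphi\|_{\sharp,i}\big(\|w_i\|+\|\varrho^{1/3}\nabla w_i\|\big).$$
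Now use (5.4) and sum the squares over $i$. $\square$

The next lemma shows that the jumps responsible for the large eigenvalues of scalar BDDC are small in $L^2$.

**Lemma 5.4 (Interpolation inequality).** *Under (F), every $z\in Z$ satisfies $\|z\|_\flat^2\lesssim|z|_a|z|_-$.*

*Proof.* Assume $z\ne0$. Put $o_i:=\|z_i-\bar z_i\|_{\flat,i}$ and $o^2:=\sum_io_i^2$. Lemma 5.3 gives
$$1\le|z|_a/|z|_-\lesssim L.\tag{5.6}$$

*Step 1: A dual problem.* Let $\check V\supset\widehat V$ be the broken space in which only the face means are constrained. Let $\varphi\in\check V$ solve
$$a(\varphi,v)=\sum_i(z_i-\bar z_i,\,v_i-\bar v_i)_{\flat,i}\qquad\text{for all }v\in\check V .$$
Then $a(\varphi,z)=o^2$, and Poincaré's inequality gives $|\varphi|_a\lesssim o$.

For each interface face $F$ of $\Omega_i$, choose $b_F\in V_i$ with mean one on $F$, vanishing on the other faces, and with Lipschitz constant $\lesssim1$. A normalized interpolant of a polynomial bubble has these properties, since $\hbar\le\frac12$. Note that $|b_F|\lesssim r$. Write $\langle v\rangle_F$ for the mean of $v$ over $F$.

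For $v\in V_i$, the function $v-\sum_F\langle v\rangle_Fb_F$, extended by zero, lies in $\check V$. Testing with it gives
$$|(\nabla\varphi_i,\nabla v)|\lesssim(o_i+|\varphi_i|_a)\|v\|_{\flat,i}.$$
Apply Lemma 5.2 to $\varphi_i$ if $\Omega_i$ has a Dirichlet face, and to $\varphi_i-\bar\varphi_i$ otherwise. We obtain $\|\varrho^{-1/3}\nabla\varphi\|\lesssim o$. Since $r^{-1/3}\in L^2(\Omega_i)$, (5.5) shows that $u:=\varphi-\varphi^c$ satisfies $\|u\|_\sharp\lesssim o$.

*Step 2: A logarithmic cutoff.* For $1\le t\le L$ let $\chi:=\min\{1,t^{-1}\log(1/r)\}$. Then $\chi=1$ where $r\le e^{-t}$, and
$$0\le\chi\lesssim t^{-1}(r+e^{-t})^{-1/3}\lesssim t^{-1}\varrho^{-1/3},\qquad|\nabla\chi|\lesssim t^{-1}(r+e^{-t})^{-1}.$$
By (5.2) and Lemma 5.1,
$$\|I_h(\chi u_i)\|_{H^1}\lesssim t^{-1}\big(\|\varrho^{-1/3}\nabla u_i\|+\|u_i/(r+e^{-t})\|\big)\lesssim t^{-1/2}\|u_i\|_{\sharp,i}.$$
Define
$$v_i:=\varphi_i-I_h(\chi u_i)+\sum_F\langle I_h(\chi u_i)\rangle_F\,b_F .$$
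Then $v$ has the same face means as $\varphi$ and equals $\varphi^c$ on the wire basket. Hence $v\in\widehat V$, and $|v-\varphi|_a\lesssim t^{-1/2}o$.

Apart from the bubbles, $v-\varphi^c$ equals $I_h((1-\chi)u)$, whose nodal values vanish where $r\le e^{-t}$. Therefore
$$\|\nabla(v-\varphi^c)\|+\|(v-\varphi^c)/\varrho\|\lesssim o+\|u/(r+e^{-t})\|\lesssim t^{1/2}o .$$
Since $\Lambda v=\Lambda(v-\varphi^c)$, (5.3) yields $|\Lambda v|_a\lesssim t^{1/2}o$.

*Step 3: The local oscillation.* Because $z\perp V$ and $\Lambda$ vanishes on $V$, we have $a(v,z)\le|\Lambda v|_a|z|_-$. Thus
$$o^2=a(\varphi-v,z)+a(v,z)\lesssim o\,\big(t^{-1/2}|z|_a+t^{1/2}|z|_-\big).$$
Choose $t=\min\{L,|z|_a/|z|_-\}$. By (5.6), $o^2\lesssim|z|_a|z|_-$.

*Step 4: The $L^2$ norm.* Let $\psi$ solve $-\Delta\psi+\sigma H^2\psi=z$ on the dilated cube, with homogeneous Dirichlet conditions in case (DC) and Neumann conditions in case (NC). Eigenfunction expansion gives $|\psi|_{H^2}\le\|z\|$ and $\sqrt\sigma H\|\nabla\psi\|\le\|z\|$, whatever the size of the cube. With $[z]$ the jump across $F$, integration by parts gives
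$$\|z\|^2=\sum_i\int_{\Omega_i}(\nabla\psi\cdot\nabla z_i+\sigma H^2\psi z_i)-\sum_F\int_F\partial_n\psi\,[z].$$
Subtract $a(I_h\psi,z)=0$ from the first sum. The standard interpolation and mass lumping estimates then bound it by $C\hbar\|z\||z|_a$.

Each jump has mean zero, so $\|[z]\|_{L^2(F)}\le o_i+o_j$ on the face shared by $\Omega_i$ and $\Omega_j$. For the same reason, we may subtract a constant from $\partial_n\psi$ on each face. The second sum is thus $\lesssim|\psi|_{H^2}\,o$. Hence $\|z\|\lesssim\hbar|z|_a+o$.

Finally, $\hbar^2L\lesssim1$ and (5.6) give
$$\|z\|_\flat^2\lesssim o^2+\|z\|^2\lesssim o^2+\hbar^2|z|_a^2\lesssim|z|_a|z|_-.\qquad\square$$

**Theorem 5.5 (Convergence with face averages).** *In the setting of Section 5.1, let the primal constraints be of type (F), and let $s^4=\omega_c/\omega_l$. There is a constant $C$, depending only on $\sigma$, such that for all $\alpha,\beta,\gamma,H,h$ and all active sets,*
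$$\nu\le(2+\delta_H)^{C(2+\delta_H)^2}\Big(1+\log\frac Hh\Big).$$
*GMRES in the norm $\|\cdot\|_*$, full or restarted every $\nu$ steps, reduces the residual by a factor $\varepsilon\in(0,1)$ within $\nu\lceil\log_2(1/\varepsilon)\rceil$ steps.*

*Proof.* Lemma 5.3 gives $\kappa\lesssim L^2$. By (5.1) and Lemmas 5.3 and 5.4, condition (H2) holds with $\delta\lesssim\delta_H$. Apply Theorem 4.5(c). $\square$

*Remark 5.6 (Continuation).* In case (DC), $\delta_H$ is bounded whenever $H^4\lesssim\alpha\min\{1,\gamma\}$. For $\gamma=h^2$,
$$\delta_H=\alpha^{-1/2}(H/h)^2\,h\sqrt{1+h^2}.$$
This tends to zero under refinement at fixed $\alpha$ and $H/h$, although the penalty weight blows up. Hence $\nu$ stays bounded along the continuation path of Experiment 3 in [1].

*Remark 5.7 (Euclidean norm).* Compare $\|\cdot\|_*$ with the Euclidean norm of the unscaled nodal vectors. By Lemma 3.3 and standard inverse estimates, the ratio of the equivalence constants is at most a fixed power of $2+h^{-1}+\alpha+\alpha^{-1}+\gamma^{-1}$. For full Euclidean GMRES, the bound of Theorem 5.5 therefore increases by at most $C\nu\log(2+h^{-1}+\alpha+\alpha^{-1}+\gamma^{-1})$ steps.

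### 5.4. Corner constraints

Step 4 above uses the face means. Without them, we obtain a weaker estimate from Proposition 4.7.

**Theorem 5.8 (Convergence with corners).** *In the setting of Section 5.1, let the primal constraints be of type (C), and let $s=1$. For all active sets, full GMRES in the energy norm reduces the residual by a factor $\varepsilon\in(0,1)$ within*
$$CL^2\log(1/\varepsilon)+\big(L(2+\alpha^{-1}+\gamma^{-1})\big)^C$$
*steps, where $C$ depends only on $\sigma$.*

*Proof.* Any two touching subdomains share an interior corner. The discrete Sobolev inequality [17, Chapter 4] states that $\|v_i-\bar v_i\|_{L^\infty}^2\lesssim L\|\nabla v_i\|^2$. It gives
$$\|u_{ij}\|_{L^\infty}^2\lesssim L\big(\|\nabla v_i\|^2+\|\nabla v_j\|^2\big).$$
Since $\|1/\varrho\|_{L^2(\Omega_i)}^2\lesssim L$, (5.3) yields $\kappa\lesssim L^2$. The same inequality gives (5.5) with an additional factor $L^{1/2}$. In the dilated variables, therefore,
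$$\|\nabla v^c\|^2+\sum_i\|v_i-v^c\|_{H^1(\Omega_i)}^2\lesssim L|v|_a^2 .$$
Return to the original variables. Then $\|v^c\|_{H^1(\Omega)}^2\lesssim L|v|_a^2$, by Friedrichs' inequality in case (DC) and by $\sigma>0$ in case (NC).

On the unit square $Q$, the maps $H^1(Q)\to L^2(Q)$ and $H^1(Q)\to L^2(\partial Q)$ have singular values $O(j^{-1/2})$. A direct sum of $q$ copies of either has singular values $O((q/j)^{1/2})$.

The map $v\mapsto v^c$ factors through one copy of each. The map $v\mapsto v-v^c$ into $L^2(\Omega)$ factors through $H^{-2}$ copies of the first map, multiplied by $H$. As a map into $L^2(\partial\Omega)$, it factors through at most $4/H$ copies of the second, multiplied by $H^{1/2}$. Hence the maps from $(\widehat V,a)$ to $L^2(\Omega)$ and $L^2(\partial\Omega)$ have singular values $\lesssim(L/j)^{1/2}$.

Proposition 4.7 thus applies with $\omega\lesssim L(1+\alpha^{-1}+\gamma^{-1})$. The inequality $1+\log k\le2\sqrt k$ then gives the stated number of steps. $\square$

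## 6. Conclusion

Under Assumption 3.1, GMRES with the BDDC preconditioner of [1] converges linearly for every choice of active sets. On uniform partitions with primal face means, the number of steps in the norm (3.3) is $O(1+\log(H/h))$ per halving of the residual. The optimization parameters enter this bound only through the subdomain-scale quantity $\delta_H$. Corner constraints in two dimensions give a polylogarithmic bound for fixed $\alpha$ and $\gamma$.

The true growth of the iteration count in $\delta_H$ remains open. We have also not treated different constraints for state and adjoint, Neumann control with $\sigma=0$, or finite element estimates on unstructured partitions.

## Appendix A. Auxiliary polynomial estimates

The operators below act on a real Hilbert space, which we complexify when needed.

### A.1. Operators with a resolvent bound

The first lemma sums the Neumann series after a conformal change of variable. This device is classical [3, 14]; we need a version with explicit constants.

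**Lemma A.1.** *Let $M_0,M_1\ge1$. Suppose that $\|B\|\le M_1$ and $\|(B+t)^{-1}\|\le M_0/(1+t)$ for all $t\ge0$. Then there is a real polynomial $p$ of degree at most $(5M_0M_1)^{24M_0}$ with $p(0)=1$ and $\|p(B)\|\le\frac12$.*

*Proof.* Put $f(u):=(I+uB)^{-1}$ and $\epsilon:=1/M_1$. For $u\ge0$ we have $\|f(u)\|\le M_0/(1+u)$. Since $uBf(u)=I-f(u)$, we also have $(u+\epsilon)\|Bf(u)\|\le3M_0$. By a Neumann series, $f(u')$ exists and $\|f(u')\|\le2M_0$ for every complex $u'$ with
$$|u'-u|\le\frac{u+\epsilon}{6M_0}\quad\text{for some }u\ge0.\tag{A.1}$$

Let $\theta:=1/(12M_0)$ and $\phi(\zeta):=\epsilon((1-\zeta)^{-\theta}-1)$ for $|\zeta|<1$. Then $\phi(\zeta)+\epsilon=\epsilon e^{x+iy}$ with $x\ge-\theta\log2$ and $|y|\le\pi\theta/2$. For $u:=\epsilon(e^{\max\{x,0\}}-1)$,
$$\frac{|\phi(\zeta)-u|}{u+\epsilon}=\big|e^{\min\{x,0\}+iy}-1\big|\le2\theta .$$
Thus $\phi(\zeta)$ satisfies (A.1), and $f\circ\phi=\sum_jF_j\zeta^j$ is holomorphic in the unit disc with $\|F_j\|\le2M_0$. Since $\phi(0)=0$, we have $F_0=I$. Each $F_j$ with $j\ge1$ is a real polynomial in $B$ of degree at most $j$ without constant term.

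Put $Q:=(1+4M_0M_1)^{12M_0}$ and $\zeta_*:=1-1/Q$. Then $\phi(\zeta_*)=4M_0$, so $\|f(\phi(\zeta_*))\|\le\frac14$. At $\zeta_*$, the terms with $j\ge Q^2$ contribute at most $2M_0Qe^{-Q}\le\frac14$. Take $p(B):=\sum_{j<Q^2}F_j\zeta_*^j$. $\square$

### A.2. Numerical range in a parabola

We use the theorem of Crouzeix and Palencia [4]: for every polynomial $f$, the norm $\|f(T)\|$ is at most $1+\sqrt2$ times the supremum of $|f|$ on the numerical range of $T$. The numerical range in the next lemma may contain the origin.

**Lemma A.2.** *Let $M,b,\kappa\ge1$. Let $T$ be bounded, with $\|(T+t)^{-1}\|\le M/(1+t)$ for all $t\ge0$. Suppose that each $\lambda$ in its numerical range satisfies $|\lambda-\tau^2|\le b\tau$ for some $\tau\in[1,\sqrt\kappa]$. Then there is a real polynomial $q$ of degree at most $4\sqrt\kappa\log(160b^2M^2)$, with $q(0)\ge\frac12$, such that $B:=Tq(T)$ satisfies*
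$$\|B\|\le12b^2M,\qquad\|(B+t)^{-1}\|\le\frac{4M}{1+t}\quad\text{for all }t\ge0 .$$

*Proof. Step 1: A Chebyshev polynomial.* Put $\mu:=4b^2$ and $R:=2(\sqrt\kappa+b)$. The formula
$$C_k(w^2):=\cos\big(2k\arcsin(w/R)\big)$$
defines a real polynomial $C_k$ of degree $k$ with $C_k(0)=1$.

Let $\lambda=w^2$ lie in the numerical range, with $\operatorname{Re}w\ge0$. Since $|w+\tau|\ge\tau$, we have $|w-\tau|\le b$. Hence $|\operatorname{Im}w|\le b$ and $|w|\le R/2$. On the disc of radius $\frac12$ we have $|\arcsin'|\le2/\sqrt3$, and on $[0,1]$ we have $\operatorname{arsinh}x\ge0.88x$. Therefore
$$|C_k(\lambda)|\le e^{2.4kb/R},\qquad C_k(-\mu)=\cosh\big(2k\operatorname{arsinh}(2b/R)\big)\ge\tfrac12e^{3.5kb/R}.$$

Let $g:=C_k/C_k(-\mu)$ with $k:=\lceil4\sqrt\kappa\log(160b^2M^2)\rceil$. Since $b/R\ge1/(4\sqrt\kappa)$,
$$\max\{|g(0)|,\|g(T)\|\}\le5e^{-k/(4\sqrt\kappa)}\le\frac1{8\mu M^2}.$$
As $g(-\mu)=1$, the function $q(\lambda):=\mu(1-g(\lambda))/(\lambda+\mu)$ is a polynomial of degree $k-1$. It satisfies $q(0)\ge\frac12$.

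*Step 2: Comparison with a rational function.* We have $B=B_*(I-g(T))$, where $B_*:=\mu T(T+\mu)^{-1}$ and $\|B_*\|\le2\mu M$. Hence $\|B-B_*\|\le1/(4M)$ and $\|B\|\le3\mu M$.

For $t\ge0$ put $t':=t\mu/(\mu+t)\in[0,\mu)$. Then
$$(B_*+t)^{-1}=\frac1{\mu+t}\big(I+(\mu-t')(T+t')^{-1}\big),$$
and so
$$\|(B_*+t)^{-1}\|\le\frac{M(1+\mu)}{\mu+t+t\mu}\le\frac{2M}{1+t}.$$
A Neumann series gives the bound for $(B+t)^{-1}$. $\square$
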